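# Minimum Hitting Set of Rectangle Bundles Problem: Nearly Tight Bounds on Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract**
In the minimum hitting set of bundles problem, one bundle has to be chosen from each of $m$ sets so that the union of the chosen bundles is as small as possible. For interval bundles, the problem is as easy to approximate as set cover. We ask what happens when the bundles are axis-parallel rectangles in an unweighted $n\times n$ grid, so that the objective is the area of their union. We give a polynomial-time $O(\log m\cdot\log\log n)$-approximation algorithm and show that the second factor is almost entirely necessary. Unless $\mathrm P=\mathrm{NP}$, there is no $O(\log(n+m))$-approximation. Unless NP has quasi-polynomial-time algorithms, our ratio is best possible up to a factor of $O(\log\log\log n)$. The same bounds hold for boxes in three dimensions. In every fixed dimension $d$, the algorithm has ratio $O(\log m\cdot(\log\log n)^{2d})$.

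**Keywords** Hitting set · Approximation algorithms · Hardness of approximation · Union of rectangles

## 1 Introduction

An instance of the MINIMUM HITTING SET OF BUNDLES PROBLEM (MHSB) of Angel et al. [1] consists of a finite ground set $\Omega$ and a family $\mathcal F$ of $m$ sets. The members of each $F\in\mathcal F$ are subsets of $\Omega$, called *bundles*. A set $S\subseteq\Omega$ *hits* $F$ if $U\subseteq S$ for some $U\in F$. The task is to hit all of $\mathcal F$ with as few elements as possible.

Gottschau and Leichter [10] studied two structured cases. In the first, MHSIB, the bundles are intervals of a totally ordered set. In the second, 2-DIM MHSIB, the ground set is the disjoint union of two totally ordered sets, and a bundle consists of one interval in each. We consider the other way of combining two orders, namely their product. A bundle is still described by two intervals $I$ and $J$, but it is now the rectangle $I\times J$.

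This case arises from the railway application in [8, 10]. A maintenance job closes a section of track for a period of time, so each way of carrying it out is a rectangle in the time–location diagram. In 2-DIM MHSIB one pays for the train paths that meet the chosen rectangles. If no timetable has been fixed yet, it is natural to pay for the closed kilometer-hours instead, that is, for the area of their union.

The two cases of [10] are far apart in terms of approximability. A solution of MHSIB splits into maximal intervals, and every bundle it contains lies in one of them. Hence MHSIB is a weighted set cover problem, and the greedy algorithm has ratio $H(m)=1+\frac12+\dots+\frac1m$. By contrast, 2-DIM MHSIB is unlikely to admit any polylogarithmic ratio (see Remark 1). Our question is where rectangle bundles lie. We show that they are harder than intervals, but only by a factor of about $\log\log n$.

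### 1.1 Related Work

Angel et al. [1] approximate general MHSB within $F_{\max}$, the largest number of bundles in a set. The greedy analysis of Wan et al. [19] gives a harmonic number multiplied by a curvature factor. For MHSB, this factor compares the total size of the bundles in an optimal solution with the size of their union. The bound is quoted in [10] without the factor, but Theorem 1 shows that it cannot be dropped, even for rectangles, unless $\mathrm P=\mathrm{NP}$.

Eskandarzadeh et al. [8] use a set cover formulation over intervals for unidirectional traffic. Bhore et al. [4] study the selection of boxes whose union has *maximum* volume. We are not aware of earlier work on MHSB with rectangle bundles. Bundles consisting of one cell give the $(1-\varepsilon)\ln m$ hardness of set cover [7].

The geometry behind our results comes from harmonic analysis. Carleson [5] constructed families of rectangles that are sparse inside every single rectangle and still overlap heavily. See Tao [18] for an exposition and Holmes et al. [12] for related examples. Our overlay of layers is a version of this construction. A many-layer version with the same area recursion appears in [17].

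Our reduction also builds on the set systems of Feige [9] and Moshkovitz [15], and on the recursive composition that Halperin and Krauthgamer [11] introduced for the group Steiner tree problem. Comparing a hitting probability on a tree with an energy is an idea of Lyons [14]. Bateman and Katz [3] used it to estimate the areas of Kakeya sets.

### 1.2 Our Results

**Minimum hitting set of rectangle bundles:** In Sect. 2, we prove that the problem is NP-hard to approximate within $C\log(n+m)$ for every constant $C$. If NP has no quasi-polynomial-time algorithms, the lower bound rises to
$$\Omega\Big(\log(n+m)\cdot\frac{\log\log n}{\log\log\log n}\Big).$$
Both statements hold even if all bundles have the same area. The reduction hides a Carleson-type family among many rectangles. A solution can profit from its overlap only if a given formula is satisfiable.

**Minimum hitting set of box bundles:** In Sect. 3, we analyze the greedy algorithm that buys one whole box at a time. For rectangles and for three-dimensional boxes, its ratio is $O(\log m\cdot\log\log n)$. This matches the second lower bound up to a factor of $O(\log\log\log n)$. In every fixed dimension $d$, the ratio is $O(\log m\cdot(\log\log n)^{2d})$.

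**Remark 1** The results of [10] carry over to weighted elements, but our upper bound needs cells of equal weight. Consider an instance of 2-DIM MHSIB on the orders $\{1,\dots,n_1\}$ and $\{1,\dots,n_2\}$. Give weight 1 to the cells $(-i,\,i-n_1-1)$ for $1\le i\le n_1$ and $(j,\,n_2+1-j)$ for $1\le j\le n_2$. Give weight 0 to all other cells. Among the cells of weight 1, the rectangle
$$[-i_2,\,j_2]\times[i_1-n_1-1,\;n_2+1-j_1]$$
contains exactly those with $i\in[i_1,i_2]$ or $j\in[j_1,j_2]$. An empty interval is represented by moving the corresponding corner to the origin.

Thus rectangle bundles with weights in $\{0,1\}$ include 2-DIM MHSIB. The latter includes MIN-REP, which is the case of bundles with one element on each side. MIN-REP has no $2^{\log^{1-\varepsilon}n}$-approximation unless NP has quasi-polynomial-time algorithms [13].

## 2 Minimum Hitting Set of Rectangle Bundles

We write $[n]=\{0,\dots,n-1\}$. The ground set is part of the input, so running times may be polynomial in $n$.

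**Definition 1** A *box* in $[n]^d$ is a product of $d$ nonempty intervals, and a *rectangle* is a box with $d=2$. The MINIMUM HITTING SET OF RECTANGLE BUNDLES PROBLEM (MHSRB) is MHSB with $\Omega=[n]^2$ and all bundles rectangles. As in [10], a family is *$a$-simple* if every bundle has $a$ elements.

**Theorem 1** *There is a constant $c>0$ such that the following holds for* MHSRB*, even on families that are $a$-simple for some $a$ depending on the instance.*

*(i) For every constant $C$, it is NP-hard to approximate the optimum within $C\log(n+m)$.*

*(ii) Unless every problem in NP has a deterministic quasi-polynomial-time algorithm, no polynomial-time algorithm has ratio $c\log(n+m)\log\log n/\log\log\log n$.*

The proof has three steps. We first turn a formula into a set system. If the formula is satisfiable, the system has a cover without waste. Otherwise, every subfamily of non-negligible size wastes an amount quadratic in its size. We then arrange rectangles recursively so that overlaps save a quadratic amount of area on each of $k$ levels. For a satisfiable formula, the savings add up to a factor of $\Omega(k)$. For an unsatisfiable one, the waste cancels them. Finally, a product with a set cover instance contributes the logarithmic factor.

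We use two known results. The first combines the PCP theorem with parallel repetition, applied to the regular formulas of [9].

**Theorem 2** (Arora et al. [2], Raz [16]) *Given a* 3-SAT *formula of length $\ell$ and $\varepsilon\in(0,\frac12)$, one can compute in time $\ell^{O(\log(1/\varepsilon))}$ a biregular bipartite graph $(V,W,E)$, alphabets $\Sigma,\Sigma'$ of size $\varepsilon^{-O(1)}$, and maps $\pi_e:\Sigma\to\Sigma'$ for $e\in E$ with the following property. Say that a labeling $\sigma$ of $V$ by $\Sigma$ and of $W$ by $\Sigma'$ satisfies $e=(v,w)$ if $\pi_e(\sigma(v))=\sigma(w)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than $\varepsilon|E|$ edges.*

**Theorem 3** (Dinur and Steurer [7], Moshkovitz [15]) *There are a constant $c_0>0$ and a polynomial-time reduction that maps a* 3-SAT *formula of length $\ell$ to an integer $K_0$ and a set cover instance on a ground set $Z$ with $|Z|\ge\ell$. If the formula is satisfiable, $K_0$ sets cover $Z$. Otherwise, every cover has at least $c_0K_0\log|Z|$ sets.*

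For the rest of this section, fix a formula of length $\ell$ and a positive multiple $k$ of 9. Let
$$\rho:=1+\frac3k\qquad\text{and}\qquad\varphi(\alpha):=\frac{\alpha}{1+\alpha/2}.$$
On $[0,\infty)$, the function $\varphi$ is increasing and concave, and $\varphi(\alpha)\ge1-e^{-\alpha}$.

**Lemma 1** *In time $\ell^{k^{O(1)}}$ one can compute a set $X$ and subsets $A_j\subseteq X$ for $j\in[M]$. Here $M=LK$, where $L\le k^{O(1)}$ and $K$ is a multiple of 9, and every element lies in at most $kL$ of the subsets. Moreover:*

*(i) If the formula is satisfiable, then $K$ of the subsets cover $X$.*

*(ii) If it is unsatisfiable, then for all numbers $q_j\in[0,1]$ and uniformly random $\xi\in X$,*
$$\mathbb E_\xi\Big[1-\prod_{j:\,\xi\in A_j}(1-q_j)\Big]\le\rho\,\varphi(\alpha),\qquad\text{where }\alpha=\frac1K\sum_jq_j.$$

**Proof** Apply Theorem 2 with $\varepsilon=k^{-6}$. The elements of $X$ are the tuples $(w,(e_i)_{i\in[k]},\chi)$, where $w\in W$, each $e_i=(v_i,w)$ is an edge at $w$, and $\chi:\Sigma'\to[k]$ is a map. For $i\in[k]$, $v\in V$ and $b\in\Sigma$, let $A(i,v,b)$ consist of the tuples with
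$$v_i=v\qquad\text{and}\qquad\chi(\pi_{e_i}(b))=i.$$
Put $K:=k|V|$ and $L:=|\Sigma|$. There are $LK$ subsets, and each element lies in at most $kL$ of them. By biregularity, every $e_i$ of a random tuple is a uniformly random edge. So each subset contains a $1/K$ fraction of $X$.

(i) Let $\sigma$ satisfy all edges, and take the $K$ subsets $A(i,v,\sigma(v))$. A tuple is covered by the one with $i=\chi(\sigma(w))$ and $v=v_i$.

(ii) The left-hand side is the expected fraction of $X$ that is covered when each $A_j$ is taken independently with probability $q_j$. Since $\varphi$ is concave, it suffices to show that any fixed $\alpha K$ subsets cover at most a $\rho\varphi(\alpha)$ fraction.

Let $T(i,v)$ be the set of labels $b$ for which $A(i,v,b)$ is taken. For a random tuple, put
$$z:=\sum_i|T(i,v_i)|\qquad\text{and}\qquad B_i:=\pi_{e_i}(T(i,v_i)).$$
Then $\mathbb E z=\alpha k$. Call $(w,(e_i)_i)$ *bad* if $z<2k$ and two of the sets $B_i$ intersect.

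Fix $i\ne i'$ and define a random labeling. Each $v$ gets a random label from $T(i,v)$. Each $w$ picks a random edge $e=(v',w)$ and a random $b\in T(i',v')$, and gets the label $\pi_e(b)$. Where a list is empty, we use an arbitrary label. If $z<2k$, then $|T(i,v_i)|\cdot|T(i',v_{i'})|\le k^2$. Hence the expected fraction of satisfied edges is at least
$$k^{-2}\Pr[z<2k\text{ and }B_i\cap B_{i'}\neq\emptyset].$$
This fraction is at most $\varepsilon$. Summing over all pairs gives $\Pr[\text{bad}]\le\binom k2k^2\varepsilon\le1/(2k^2)$.

Now fix a choice of $(w,(e_i)_i)$ that is not bad. We claim that the tuple is covered with probability at most $\frac k{k-1}\varphi(z/k)$ over $\chi$. If $z\ge2k$, this bound is at least 1. Otherwise the sets $B_i$ are pairwise disjoint, and the probability is at most
$$1-\Big(1-\frac1k\Big)^z\le1-e^{-z/(k-1)}\le\varphi\Big(\frac z{k-1}\Big)\le\frac k{k-1}\,\varphi\Big(\frac zk\Big).$$

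By Jensen's inequality, the covered fraction is at most $\frac k{k-1}\varphi(\alpha)+\frac1{2k^2}$. If $\alpha\ge1/k$, then $\varphi(\alpha)\ge1/(2k)$, so this is at most $\rho\varphi(\alpha)$. If $\alpha<1/k$, the union bound shows that the covered fraction is at most $\alpha\le\rho\varphi(\alpha)$. □

If some element of $X$ lies in no subset, the formula is unsatisfiable and the reduction can stop. We assume that this does not happen.

Next, we construct instances $\Gamma_0,\dots,\Gamma_k$ of MHSRB, where $\Gamma_t$ has ground set $[n_t]^2$. Each comes with a probability distribution on its sets, which is used only in the analysis. The instance $\Gamma_0$ has one cell, one bundle and one set. We obtain $\Gamma_t$ from $\Gamma_{t-1}$ in two steps.

*The block.* Let $N:=Mn_{t-1}$. Divide $[N]^2$ into $M$ columns of equal width and nine rows of equal height. For $j\in[M]$, *tile $j$* is the intersection of column $j$ with row $j\bmod9$. It occupies a $1/(9M)$ fraction of $[N]^2$. We place a copy of the bundles of $\Gamma_{t-1}$ in every tile, stretched vertically by the factor $M/9$.

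A set of the block is specified by an element $\xi\in X$ together with one set $F_j$ of $\Gamma_{t-1}$ for each $j$ with $\xi\in A_j$. For each such $j$, it contains the copies in tile $j$ of the bundles of $F_j$. To draw a random set, we choose $\xi$ uniformly and draw the sets $F_j$ independently from the distribution of $\Gamma_{t-1}$.

*The overlay.* Let $\Lambda:=9L$ and $n_t:=N^\Lambda$. We write the coordinates of a cell $(x,y)\in[n_t]^2$ in base $N$, numbering the digits in opposite directions:
$$x=\sum_{i=1}^\Lambda x_iN^{\Lambda-i},\qquad y=\sum_{i=1}^\Lambda y_iN^{i-1}.$$
Fixing $x_1,\dots,x_{i-1}$ and $y_{i+1},\dots,y_\Lambda$ determines a rectangle. The digits $(x_i,y_i)$ divide it into an $N\times N$ array of pieces of width $N^{\Lambda-i}$ and height $N^{i-1}$. We place a stretched copy of the block on this array.

For each $i$, this gives $N^{\Lambda-1}$ blocks that partition the grid. We call them *layer $i$*. The family of $\Gamma_t$ consists of the sets of all blocks in all $\Lambda$ layers. To draw a random set, we choose a block uniformly and then draw a random set of that block.

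Every piece has area $N^{\Lambda-1}$, whatever its layer. By induction, all bundles of $\Gamma_t$ are rectangles of the same area.

A *selection* is a collection of bundles, where bundles from different copies are regarded as different. It *serves* a set if it includes one of the set's bundles. Its *density* is the fraction of the grid in the union of its bundles. A selection in $\Gamma_t$ amounts to one selection in $\Gamma_{t-1}$ for every tile of every block.

**Lemma 2** *If the formula is satisfiable, then $\Gamma_t$ has a selection of density at most $4/(t+4)$ that serves all sets.*

**Proof** This is clear for $t=0$. Take such a selection in $\Gamma_{t-1}$, and let $\delta$ be its density. In every block, use it in the $K$ tiles given by Lemma 1(i). This serves all sets of $\Gamma_t$.

Within a block, the selection has density $\delta K/(9M)=\delta/\Lambda$. Whether a random cell is covered by layer $i$ depends only on $(x_i,y_i)$, so these events are independent. The new density is therefore
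$$\delta'=1-(1-\delta/\Lambda)^\Lambda\le1-(1-\delta/2)^2=\delta-\delta^2/4.$$
It follows that $1/\delta'\ge1/\delta+1/4$. □

In the unsatisfiable case, different blocks may use different selections. The layers are then no longer independent, and they may be aligned to increase their overlap. We control this with a second-moment argument that also keeps track of marginals.

For a real function $f$ on a grid, let $\mathbb Ef$ be its average and let $\|f\|^2:=\mathbb Ef^2$. Let $\mathbb E_xf$ and $\mathbb E_yf$ be the functions obtained by averaging over one coordinate. Define
$$P(f):=\|\mathbb E_xf\|^2+\|\mathbb E_yf\|^2\qquad\text{and}\qquad\Phi(f):=\|f\|^2+P(f).$$
Stretching the grid changes none of these quantities.

**Lemma 3** *Suppose that the formula is unsatisfiable, and let a selection in $\Gamma_t$ serve a random set with probability $q$. Then there is a function $f$ that vanishes outside the union of the selection and satisfies*
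$$\mathbb Ef=q\qquad\text{and}\qquad\Phi(f)\le18\rho^t q.$$
*In particular, for $t=k$ the selection has density at least $q/362$.*

**Proof** The last statement follows from the first. By the Cauchy–Schwarz inequality, $q^2$ is at most the density times $\|f\|^2$, and $18\rho^k\le18e^3<362$.

We prove the first statement by induction. For $t=0$, take $f=q\in\{0,1\}$, which has $\Phi(f)=3q$. Now let $t\ge1$ and put $C:=18\rho^{t-1}$.

*One block.* Fix a block $\beta$ and identify it with $[N]^2$. Let $q_j$ be the probability that the selection in tile $j$ serves a random set of $\Gamma_{t-1}$. Let $f_j$ be the corresponding function from the induction hypothesis, and put $\alpha:=\sum_jq_j/K$.

Let $q_\beta$ be the probability that a random set of the block is served. Since the sets $F_j$ are drawn independently, $q_\beta$ equals the left-hand side in Lemma 1(ii). Thus $q_\beta(1+\alpha/2)\le\rho\alpha$. Put $s:=q_\beta/\alpha$, or $s:=0$ if $\alpha=0$. In both cases,
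$$s\alpha=q_\beta\qquad\text{and}\qquad s\le\rho-q_\beta/2.$$

Let $g_\beta$ equal the stretched function $sf_j$ on tile $j$, and let it be zero outside the tiles. Then
$$\mathbb Eg_\beta=\frac{s\alpha K}{9M}=\frac{q_\beta}\Lambda\qquad\text{and}\qquad\|g_\beta\|^2=\frac{s^2}{9M}\sum_j\|f_j\|^2.$$
In column $j$, we have $\mathbb E_yg_\beta=\frac s9\mathbb E_yf_j$. In each of the nine rows, $\mathbb E_xg_\beta$ is $s/M$ times the sum of the $M/9$ functions $\mathbb E_xf_j$ of that row. Applying Cauchy–Schwarz to these sums, we obtain
$$P(g_\beta)\le\frac{s^2}{81M}\sum_jP(f_j).$$
So the empty space in the block damps the marginals by an extra factor of 9. Consequently,
$$\|g_\beta\|^2+9P(g_\beta)\le\frac{s^2}{9M}\sum_j\Phi(f_j)\le\frac{Cs^2\alpha}\Lambda\le\frac{Cq_\beta}\Lambda\Big(\rho-\frac{q_\beta}2\Big).\tag{1}$$

*All layers.* Define $G_i(x,y):=g_\beta(x_i,y_i)$, where $\beta$ is the block of layer $i$ that contains $(x,y)$. Let $f:=\sum_iG_i$. This function vanishes outside the union of the selection. Writing $\mathbb E_\beta$ for the average over all blocks of all layers, we have $\mathbb Ef=\mathbb E_\beta q_\beta=q$.

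Decompose $g_\beta=\mu_\beta+u_\beta+v_\beta+r_\beta$, where
$$\mu_\beta:=\mathbb Eg_\beta,\qquad u_\beta:=\mathbb E_yg_\beta-\mu_\beta,\qquad v_\beta:=\mathbb E_xg_\beta-\mu_\beta.$$
The four parts are pairwise orthogonal. In particular,
$$\|r_\beta\|^2\le\|g_\beta\|^2\qquad\text{and}\qquad\|u_\beta\|^2+\|v_\beta\|^2\le P(g_\beta).$$
Doing this in every block of layer $i$ gives an orthogonal decomposition $G_i=\mu_i+u_i+v_i+r_i$ with two properties.

(a) With all other digits fixed, $u_i$ and $r_i$ average to zero over $x_i$, and $v_i$ and $r_i$ average to zero over $y_i$.

(b) The parts of layer $i$ depend only on $x_1,\dots,x_i$ and $y_i,\dots,y_\Lambda$. So the parts of earlier layers do not depend on $x_i$, and the parts of later layers do not depend on $y_i$.

By (a) and (b), the functions $u_i$ are pairwise orthogonal, and so are the functions $v_i$. Moreover, $r_i$ is orthogonal to every part of every other layer.

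Let $f':=\sum_i(\mu_i+u_i+v_i)$. Then $\|f\|^2=\sum_i\|r_i\|^2+\|f'\|^2$. By (a), the functions $f$ and $f'$ have the same marginals, so $P(f)\le2\|f'\|^2$. Furthermore,
$$\|f'\|^2\le3\Big(\Big\|\sum_i\mu_i\Big\|^2+\sum_i\|u_i\|^2+\sum_i\|v_i\|^2\Big),$$
and since $\mu_\beta=q_\beta/\Lambda$,
$$\Big\|\sum_i\mu_i\Big\|^2\le\Lambda\sum_i\|\mu_i\|^2=\mathbb E_\beta q_\beta^2.$$
Combining these bounds with (1), we get
$$\begin{aligned}\Phi(f)&\le\sum_i\|r_i\|^2+3\|f'\|^2\\&\le\Lambda\,\mathbb E_\beta\big[\|g_\beta\|^2+9P(g_\beta)\big]+9\,\mathbb E_\beta q_\beta^2\\&\le C\rho q-\Big(\frac C2-9\Big)\mathbb E_\beta q_\beta^2.\end{aligned}$$
As $C\ge18$, this is at most $C\rho q=18\rho^tq$. □

**Proof of Theorem 1** Let $m_t$ be the number of sets of $\Gamma_t$. By construction,
$$n_t=(Mn_{t-1})^\Lambda\qquad\text{and}\qquad m_t\le\Lambda n_t|X|\,m_{t-1}^{kL},$$
and every set of $\Gamma_t$ has at most $(kL)^t$ bundles. Since $\Lambda$ and $kL$ are at most $k^{O(1)}$, we can build $\Gamma_k$ in time $\ell^{k^{O(k)}}$.

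Pad the formula with clauses on new variables until its length is at least $n_k+m_k$, and apply Theorem 3. Let $Z_1,\dots,Z_p\subseteq Z$ be the resulting subsets. As before, we may assume that they cover $Z$.

Put $n:=pn_k$ and place $p$ disjoint copies of the bundles of $\Gamma_k$ along the diagonal of $[n]^2$. For every $z\in Z$ and every set $F$ of $\Gamma_k$, create one set. It contains the bundles of $F$ in all copies $j$ with $z\in Z_j$. All bundles have the same area, the construction takes time $\ell^{k^{O(k)}}$, and $n+m\le|Z|^{O(1)}$ with an absolute constant in the exponent.

If the formula is satisfiable, use the selection of Lemma 2 in the $K_0$ copies that correspond to a cover of $Z$. Its union hits all sets and has at most $4K_0n_k^2/k$ cells.

Suppose that the formula is unsatisfiable, and let $S$ be feasible. In each copy, select the bundles contained in $S$. Let $q_j$ be the probability that the selection in copy $j$ serves a random set of $\Gamma_k$. For every set $F$ of $\Gamma_k$, the copies that serve $F$ correspond to a cover of $Z$. Averaging over $F$ gives $\sum_jq_j\ge c_0K_0\log|Z|$. By Lemma 3,
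$$|S|\ge\frac{c_0K_0n_k^2\log|Z|}{362}.$$

The optima in the two cases thus differ by a factor of at least $c_1k\log(n+m)$, where $c_1>0$ is an absolute constant.

For (i), take a constant $k>C/c_1$. The reduction then runs in polynomial time.

For (ii), take $k:=9\lceil\log\log\ell/\log\log\log\ell\rceil$. Then $k^{O(k)}=(\log\ell)^{O(1)}$, so the reduction runs in quasi-polynomial time. In particular, $\log\log n=O(\log\log\ell)$, and hence $k=\Omega(\log\log n/\log\log\log n)$. □

## 3 Minimum Hitting Set of Box Bundles

We now fix a dimension $d\ge2$ and consider instances with $\Omega=[n]^d$ whose bundles are boxes. Theorem 1 applies to every such $d$, since a rectangle is a box with side length 1 in the remaining directions.

Consider the weighted set cover instance with universe $\mathcal F$ in which every box $Q\subseteq\Omega$ costs $|Q|$ and covers the sets that it hits. The box $Q$ need not be a bundle. There are at most $n^{2d}$ boxes. The *box greedy algorithm* runs the greedy set cover algorithm on this instance and returns the union of the chosen boxes.

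**Theorem 4** *For fixed $d$, the box greedy algorithm runs in polynomial time. Its approximation ratio is*

*(i) $O(\log m\cdot\log\log n)$ if $d\in\{2,3\}$; and*

*(ii) $O(\log m\cdot(\log\log n)^{2d})$ if $d\ge4$.*

The set cover instance pays for a cell once for every chosen box that contains it. We use linear programming duality to bound the resulting loss.

An interval is *dyadic* if it has the form $\{i2^j,\dots,(i+1)2^j-1\}\subseteq[n]$, and a box is dyadic if all its sides are. Two dyadic intervals are nested or disjoint. Each lies in at most $\nu:=1+\lfloor\log_2n\rfloor$ dyadic intervals. Nonnegative weights $y(R)$ on the dyadic boxes satisfy the *box condition* if
$$\sum_{R\subseteq Q}y(R)\le|Q|\qquad\text{for every dyadic box }Q.$$
By Carleson's example [5], this does not imply the same inequality for arbitrary sets $Q$, even up to a constant factor. The next lemma shows that the loss grows very slowly. Its proof uses the stopping argument familiar from the Carleson embedding theorem.

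**Lemma 4** *Let $y$ satisfy the box condition in $[n]^d$. Put $Y:=\sum_Ry(R)$ and $f:=\sum_Ry(R)\mathbf 1_R/|R|$. Then*
$$\sum_{\omega\in[n]^d}f(\omega)^2\le\kappa_dY,\tag{2}$$
*where $\kappa_2=4+2\ln\nu$, $\kappa_3=8+12\ln\nu$, and $\kappa_d=O((1+\ln\nu)^{2d})$ for fixed $d$. Consequently,*
$$\sum_{R\subseteq S}y(R)\le\kappa_d|S|\qquad\text{for every }S\subseteq[n]^d.\tag{3}$$

**Proof** To derive (3) from (2), set $y(R):=0$ for all $R\not\subseteq S$. Then $f$ vanishes outside $S$ and sums to $Y$. Cauchy–Schwarz gives $Y^2\le|S|\kappa_dY$.

We prove (2) by induction on $d$. All boxes in this proof are dyadic. The left-hand side of (2) equals
$$\sum_{R,R'}y(R)y(R')\frac{|R\cap R'|}{|R||R'|}.$$
If $R$ and $R'$ intersect, their sides are nested in every direction. For a set $J$ of directions, let $E_J$ be the contribution of the pairs
$$R=Q'\times P,\qquad R'=Q\times P'\qquad\text{with }Q'\subseteq Q\text{ and }P'\subseteq P.$$
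Here $Q,Q'$ are boxes in the directions of $J$, and $P,P'$ are boxes in the other directions. Such a pair contributes $y(R)y(R')/(|Q||P|)$.

The whole sum is at most $\sum_JE_J$. Exchanging $R$ and $R'$ shows that $J$ and its complement contribute equally, so we may assume $j:=|J|\le d/2$. The box condition immediately gives $E_\emptyset\le Y$.

For $j\ge1$, define
$$h_P(Q):=\frac1{|Q||P|}\sum_{Q'\subseteq Q}y(Q'\times P),\qquad v_P(Q):=\sum_{P'\subseteq P}y(Q\times P'),\qquad Y_P:=\sum_Qy(Q\times P).$$
Then $E_J=\sum_{P,Q}h_P(Q)v_P(Q)$ and $\sum_PY_P=Y$. By the box condition, $h_P(Q)\le1$. Each $P'$ lies in at most $\nu^{d-j}$ boxes $P$, so $\sum_{P,Q}v_P(Q)\le\nu^{d-j}Y$.

Let $V_P(\lambda)$ be the sum of $v_P(Q)$ over all $Q$ with $h_P(Q)>\lambda$, and put $\lambda_0:=\nu^{-(d-j)}$. Then
$$E_J=\sum_P\int_0^1V_P(\lambda)\,d\lambda\le Y+\sum_P\int_{\lambda_0}^1V_P(\lambda)\,d\lambda.\tag{4}$$

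*The case $j=1$.* The maximal intervals $Q_1,\dots,Q_r$ with $h_P(Q_i)>\lambda$ are pairwise disjoint. By the definition of $h_P$, they satisfy $\sum_i|Q_i||P|\le Y_P/\lambda$. The box condition for $Q_i\times P$ now gives
$$V_P(\lambda)\le\sum_i\sum_{Q\subseteq Q_i}v_P(Q)\le\sum_i|Q_i||P|\le\frac{Y_P}\lambda.$$
By (4), we have $E_J\le(1+(d-1)\ln\nu)Y$. For $d\le3$ there are no further cases, and summing over all $J$ yields the stated values of $\kappa_2$ and $\kappa_3$.

*The case $2\le j\le d/2$.* Fix $P$ and $\lambda\in[\lambda_0,1]$. Let $W$ be the union of the boxes $Q$ with $h_P(Q)>\lambda$. Both $Q\mapsto v_P(Q)/|P|$ and $Q\mapsto y(Q\times P)/|P|$ satisfy the box condition in dimension $j$. Applying (3) to the first gives
$$V_P(\lambda)\le\kappa_j|P||W|.$$
For the second, let $g:=\sum_Qy(Q\times P)\mathbf 1_Q/(|Q||P|)$. Summing over $[n]^j$, we have $\sum g=Y_P/|P|$, and (2) gives $\sum g^2\le\kappa_j\sum g$.

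Put $\tau:=1+\ln\nu$ and $p:=1+1/\tau\in(1,2]$. By Hölder's inequality,
$$\sum g^p\le\Big(\sum g\Big)^{2-p}\Big(\sum g^2\Big)^{p-1}\le\kappa_j^{1/\tau}\frac{Y_P}{|P|}.$$
Let $g^*(\omega)$ be the largest average of $g$ over a dyadic box containing $\omega$. The average of $g$ over $Q$ is at least $h_P(Q)$, so $g^*>\lambda$ on $W$.

By Doob's inequality, the one-dimensional dyadic maximal operator has norm at most $p/(p-1)=\tau+1$ on $\ell^p$. Applying it in each of the $j$ directions gives
$$|W|\le\lambda^{-p}\sum(g^*)^p\le\lambda^{-p}(\tau+1)^{jp}\kappa_j^{1/\tau}\frac{Y_P}{|P|}=O\Big(\frac{\tau^jY_P}{\lambda|P|}\Big).$$
In the last step we used $\lambda^{-1/\tau}\le e^d$, $(\tau+1)^{1/\tau}\le e$ and $\kappa_j^{1/\tau}=O(1)$.

Hence $V_P(\lambda)=O(\kappa_j\tau^jY_P/\lambda)$, and (4) gives
$$E_J=O(\kappa_j\tau^{j+1})Y=O(\tau^{3j+1})Y.$$
Since $3j+1\le2d$, the induction is complete. □

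**Proof of Theorem 4** The algorithm returns a feasible solution in polynomial time. By Chvátal's analysis [6], the total cost of the chosen boxes is at most $H(m)$ times the value of the linear relaxation of the set cover instance. By duality, this value equals $\sum_Fz_F$ for some $z\ge0$ with
$$\sum_{F\text{ hit by }Q}z_F\le|Q|\qquad\text{for every box }Q\subseteq\Omega.\tag{5}$$

Let $S^*$ be an optimal hitting set of bundles. For each $F$, choose a bundle $U_F\in F$ with $U_F\subseteq S^*$. Every interval of length $w$ contains a dyadic interval of length at least $w/4$. So there is a dyadic box $R_F$ with $R_F\subseteq U_F\subseteq7R_F$. Here $7R$ arises from $R$ by extending each side by three times its length at both ends. Define
$$y(R):=7^{-d}\sum_{F:\,R_F=R}z_F.$$

If $R_F$ lies in a dyadic box $Q$, then $U_F\subseteq7Q\cap\Omega$. Applying (5) to the box $7Q\cap\Omega$, which has at most $7^d|Q|$ cells, shows that $y$ satisfies the box condition. All boxes of positive weight lie in $S^*$, so (3) gives
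$$\sum_Fz_F\le7^d\kappa_d|S^*|.$$
The approximation ratio is therefore at most $7^d\kappa_dH(m)$. Since $\ln\nu=O(\log\log n)$, both statements follow. □

## 4 Conclusion

Passing from intervals to rectangles makes the minimum hitting set of bundles problem harder to approximate by a doubly logarithmic factor. In dimensions two and three, our bounds determine the best ratio up to $O(\log\log\log n)$, provided that NP has no quasi-polynomial-time algorithms. We have not closed this last gap. It arises because the number of layers in our reduction grows with the number of levels.

For $d\ge4$, we do not know whether the exponent of $\log\log n$ must grow with the dimension. It would also be interesting to study the case in which each job is a single rectangle that may slide freely within a window. Theorem 4 applies to it, but the sets in our reduction do not have this form.
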